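\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The price of choosing the step size from the observed gap in stochastic strongly convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cheng's method for stochastic strongly convex optimization is derived from a step size proportional to an observed duality gap, but it is run with a deterministic bound in place of that gap. We determine what happens when the observed gap itself is used. The gap is still at most $2G^2/(\lambda(n+3))$ on every run. The worst-case expected error, however, lies between $\frac12-o(1)$ and $1+o(1)$ times $G^2\ln\ln n/(\lambda n)$, and the lower bound holds for every average of the iterates. No other nondecreasing function of the gap gives the method an $O(1/n)$ rate. Keeping the step size above about $(1+\epsilon)/(\lambda n)$ restores that rate, with a constant of exact order $\ln(1/\epsilon)$.
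\end{abstract}

\section{Problem Setting}

We use the model of \cite{cheng}. A function $f$ is $\lambda$-strongly convex, possibly nonsmooth, on a compact convex set $\Gamma\subset\mathbb R^d$, and $x^*$ is its minimizer. The quality of a point $y$ is measured by
\begin{equation*}
S(y)=f(y)-f(x^*).
\end{equation*}
There are i.i.d.\ random functions $\tilde f_1,\tilde f_2,\ldots$ with mean $f$, which need not be convex. At its $i$-th query point $x_i$ the algorithm receives $g_i=\nabla\tilde f_i(x_i)$, where
\begin{equation*}
\|\nabla\tilde f_i\|\le G\ \text{ on }\Gamma,\qquad \bar g_i:=\mathbb E[g_i\mid\mathcal F_{i-1}]\in\partial f(x_i).
\end{equation*}
Here $\mathcal F_i$ is generated by the first $i$ samples, and $\nabla$ denotes a fixed choice of subgradient. An \emph{instance} consists of $d$, $\Gamma$, the law of $\tilde f_i$ and a starting point $x_1$. For a method with output $y_n$, let $\mathcal E_n$ be the supremum of $\mathbb E[S(y_n)]$ over all instances.

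By rescaling we take $\lambda=G=1$. To return to general units, multiply errors and gaps by $G^2/\lambda$ and step sizes by $1/\lambda$.

\section{Algorithm}

Each oracle call gives a quadratic model
\begin{equation*}
p_i(x)=\langle g_i,x-x_i\rangle+\tfrac12\|x-x_i\|^2 .
\end{equation*}
The method of \cite{cheng} averages these models and queries the minimizer of the average. Its \emph{observed gap} is the average of the sampled function values minus the minimum of the averaged lower model. The function values cancel from this difference, which leaves the number $U_i$ below. As in \cite{cheng}, the gap starts at $1/2$. Since $\min_\Gamma p_1\ge-1/2$, we have $P_1\le p_1$.

\medskip
\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 1}\\
\rule{\linewidth}{0.3mm}
\begin{algorithmic}
\STATE Query $g_1$ at $x_1$
\STATE $\alpha_1\gets1$, \ $y_1\gets x_1$, \ $P_1\gets p_1-\min_\Gamma p_1-\frac12$, \ $U_1\gets\frac12$
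\FOR{$i=2,\ldots,n$}
\STATE Choose $\alpha_i\in(0,1)$ as a function of the first $i-1$ observations
\STATE $x_i\gets\arg\min_\Gamma P_{i-1}$, and query $g_i$ at $x_i$
\STATE $P_i\gets(1-\alpha_i)P_{i-1}+\alpha_ip_i$
\STATE $y_i\gets(1-\alpha_i)y_{i-1}+\alpha_ix_i$
\STATE $U_i\gets-\min_\Gamma P_i$
\ENDFOR
\STATE Output $y_n$
\end{algorithmic}
\rule{\linewidth}{0.5mm}
\medskip

We call a way of choosing the $\alpha_i$ a \emph{rule}. Theorem 1 of \cite{cheng} minimizes the worst possible value of the next gap, and arrives at the \emph{gap rule}
\begin{equation}\label{rule}
\alpha_i=U_{i-1}.
\end{equation}
This is a step of Polyak's type \cite{polyak}, with the observed gap standing in for the unknown suboptimality. The argument in \cite{cheng} that turns a small gap into a small error needs deterministic weights. The algorithm actually stated there therefore replaces $U_{i-1}$ by a deterministic upper bound, and obtains $\mathcal E_n\le2/(n+3)$.

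We ask whether this replacement is necessary. Does \eqref{rule}, or some other rule $\alpha_i=\varphi(U_{i-1})$, converge at rate $O(1/n)$?

\section{Analysis}

We work with unnormalized weights. Put $W_1=1$ and
\begin{equation*}
W_i=\frac{W_{i-1}}{1-\alpha_i},\qquad w_i=\alpha_iW_i,\qquad \hat w_i=\max_{k\le i}w_k,\qquad Q_i=W_iU_i .
\end{equation*}
Then $W_n=\sum_{i\le n}w_i$ and $y_n=W_n^{-1}\sum_{i\le n}w_ix_i$.

\begin{lemma}\label{lem:gap}
(Evolution of the gap) Under any rule, $x_{i+1}$ is the projection onto $\Gamma$ of
\begin{equation}\label{z}
z_i=\frac1{W_i}\sum_{k\le i}w_k(x_k-g_k).
\end{equation}
For $i\ge2$, let $g_i'$ be $g_i$ restricted to the coordinates in which $x_{i+1}$ differs from $x_i$. Then
\begin{equation}\label{gap}
U_i=(1-\alpha_i)U_{i-1}+\tfrac12\alpha_i^2s_i\quad\text{for some } 0\le s_i\le\|g_i'\|^2 .
\end{equation}
If $z_{i-1},z_i\in\Gamma$, then $x_{i+1}=x_i-\alpha_ig_i$ and $s_i=\|g_i\|^2$.
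\end{lemma}

\begin{proof}
Up to a constant, $P_i(x)$ equals $\frac12\|x-z_i\|^2$, which proves the first claim. Since $P_i(x_i)=-(1-\alpha_i)U_{i-1}$, we have $s_i\ge0$. Write $\Delta=x_{i+1}-x_i$. Strong convexity of $P_{i-1}$ gives
\begin{equation*}
P_i(x_{i+1})+(1-\alpha_i)U_{i-1}\ge\alpha_i\langle g_i',\Delta\rangle+\tfrac12\|\Delta\|^2\ge-\tfrac12\alpha_i^2\|g_i'\|^2 .
\end{equation*}
If $z_{i-1},z_i\in\Gamma$, then $\Delta=-\alpha_ig_i$ by \eqref{z}, and both inequalities are equalities.
\end{proof}

This is the one-step estimate of \cite{cheng}, with one addition that we shall use: a coordinate that does not move contributes nothing to the gap. It implies $0<U_i\le\frac12$ and, for $i\ge2$,
\begin{equation}\label{Qw}
\frac{Q_i}{Q_{i-1}}=1+\frac{\alpha_i^2s_i}{2(1-\alpha_i)U_{i-1}},\qquad
w_i=\frac{\alpha_i}{U_{i-1}}\cdot\frac{Q_{i-1}}{1-\alpha_i}.
\end{equation}
Under the gap rule, $U_i\le U_{i-1}-\frac12U_{i-1}^2$. Hence on every run, successively,
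\begin{equation}\label{facts}
U_i\le\frac2{i+3},\qquad 1\le\frac{Q_i}{Q_{i-1}}\le\frac{i+1}{i},\qquad \frac12\le Q_i\le\frac{i+1}4,\qquad Q_i\le w_{i+1}\le Q_i+\frac12 .
\end{equation}

Next we compare the gap with the true error. Define
\begin{equation*}
d_i=\|x_i-x^*\|,\qquad \nu_i=\langle\bar g_i-g_i,x_i-x^*\rangle,\qquad R_i=W_iP_i(x^*)+Q_i\ge0,
\end{equation*}
and $R_0=Q_0=0$. Strong convexity gives $S(x_i)\ge\frac12d_i^2$ and $p_i(x^*)\le-S(x_i)+\nu_i$. Thus, under any rule and for $0\le m\le n$,
\begin{equation}\label{basic}
R_n+\sum_{i=m+1}^nw_iS(x_i)\le R_m+Q_n-Q_m+\sum_{i=m+1}^nw_i\nu_i .
\end{equation}
With an exact oracle this yields $S(y_n)\le U_n$. With noise, the last sum is a martingale, but it must be divided by the random number $W_n$, and the quotient need not have mean zero.

Hoeffding's lemma gives $\mathbb E[e^{t\nu_i}\mid\mathcal F_{i-1}]\le e^{t^2d_i^2/2}$. Fix an index $k$, a number $\ell>0$ and an $\mathcal F_{k-1}$-measurable $\beta>0$. By Ville's inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell}$,
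\begin{equation}\label{ville}
\sum_{i=k}^mw_i\nu_i\le\beta\ell+\frac1{2\beta}\sum_{i=k}^mw_i^2d_i^2\qquad\text{for all }m\ge k .
\end{equation}
The next lemma absorbs the last term by strong convexity, as in \cite{kakade}, and takes a union over a geometric grid of $\beta$, as in \cite{howard}.

\begin{lemma}\label{lem:bias}
(Bias of the gap) Fix any rule and $\gamma,\eta\in(0,1)$, and put
\begin{equation*}
Z_m=R_m+\sum_{i\le m}w_i\Big(S(x_i)-\frac{1-\gamma}2d_i^2\Big).
\end{equation*}
With probability at least $1-\eta$, for all $m\ge1$,
\begin{equation*}
Z_m\le Q_m+\frac{1+\gamma}{1-\gamma}\,\hat w_m\Big[(1+\gamma)\ln\ln(e\hat w_m)+\ln\frac8{\gamma^3\eta}\Big].
\end{equation*}
\end{lemma}

\begin{proof}
For $j\ge1$ apply \eqref{ville} with $k=1$, $\beta_j=(1+\gamma)^{j-1}/(1-\gamma)$ and $e^{-\ell_j}=\frac12\gamma\eta j^{-1-\gamma}$. The failure probabilities sum to at most $\frac12\gamma\eta(1+1/\gamma)\le\eta$.

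Given $m$, take the least $j$ with $(1-\gamma)\beta_j\ge\hat w_m$. Then \eqref{basic} and \eqref{ville} give $Z_m\le Q_m+\beta_j\ell_j$. Since $\hat w_m\ge1$ and $\ln(1+\gamma)\ge\gamma/2$, we have $\beta_j\le\frac{1+\gamma}{1-\gamma}\hat w_m$ and $j\le\frac2\gamma\ln(e\hat w_m)$. Substituting these bounds proves the lemma.
\end{proof}

From here on, $L=\ln\ln n$.

\begin{theorem}\label{thm:upper}
The gap rule satisfies $\mathcal E_n\le\big(L+O(L^{2/3})\big)/n$.
\end{theorem}

\begin{proof}
Let $m=\lceil nL^{-2/3}\rceil$ and $\gamma=\sqrt{2m/(n-m)}$, with $n$ so large that $\gamma\le\frac12$. By \eqref{facts},
\begin{equation*}
\hat w_m\le Q_m+\tfrac12\le\min\{2Q_m,n\},\qquad W_m\le2mQ_m,\qquad W_n\ge(n-m)Q_m,\qquad Q_n\le\frac nmQ_m .
\end{equation*}
In particular $\hat w_m\ln\ln(e\hat w_m)\le Q_m(\ln\ln(en)+1)$. Integrating Lemma \ref{lem:bias} over $\eta$ gives
\begin{equation}\label{EZ}
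\mathbb E[Z_m/Q_m]\le(1+O(\gamma))L+O(\ln(1/\gamma)).
\end{equation}
Since $W_m/W_n\le\gamma^2$, the Cauchy--Schwarz inequality gives
\begin{equation*}
W_n\|y_n-x^*\|^2\le\frac{W_m/\gamma+W_n-W_m}{W_n}\Big(\gamma\sum_{i\le m}w_id_i^2+\sum_{i=m+1}^nw_id_i^2\Big),
\end{equation*}
with a first factor of at most $1+\gamma$. Apply Jensen's inequality to the nonnegative convex function $S(x)-\frac12\|x-x^*\|^2$ and add half of the last bound. This gives
\begin{equation*}
S(y_n)\le\frac{1+\gamma}{(n-m)Q_m}\Big(Z_m-R_m+\sum_{i=m+1}^nw_iS(x_i)\Big).
\end{equation*}
The denominator is now $\mathcal F_m$-measurable. By \eqref{basic}, the conditional expectation of the sum given $\mathcal F_m$ is at most $R_m+nQ_m/m$. Therefore
\begin{equation*}
\mathbb E[S(y_n)]\le\frac{1+\gamma}{n-m}\Big(\mathbb E[Z_m/Q_m]+\frac nm\Big),
\end{equation*}
and \eqref{EZ} with $\gamma=\Theta(L^{-1/3})$ completes the proof.
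\end{proof}

We now show that the factor $L$ is real. By \eqref{Qw}, the weights of the gap rule stop growing when the noise stops, so the method no longer forgets its past. An oracle can exploit this by supplying noise until an exceptional fluctuation occurs, and then becoming exact.

The argument uses only a few properties of the rule. Fix constants $0<\kappa\le1$ and $\rho,C\ge1$. We call a rule \emph{regular up to time $n$} if every run with $\|g_i\|\le\kappa$ satisfies $w_2\le C$ and
\begin{subequations}\label{reg}
\begin{align}
&\alpha_l\le\alpha_k\le C/k,\qquad w_k\le Cw_l &&(1\le k\le l\le n),\label{reg1}\\
&w_l\le\rho\,w_k\exp\Big(C\sum_{i=k}^{l-1}\frac{s_i}i\Big) &&(2\le k\le l\le n).\label{reg2}
\end{align}
\end{subequations}

Let $\xi_1,\xi_2,\ldots$ be independent uniform signs. We first show that noise depending on the history can be produced by i.i.d.\ functions. The history is recorded in a small extra coordinate. A related device is used for gradient descent in \cite{livni}.

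\begin{lemma}\label{lem:iid}
(Realization by i.i.d.\ functions) Fix $n$, a rule, a $1$-strongly convex $f_0$ on $\Gamma_0$ and a starting point. For $i\le n$, let $N_i=N_i(\xi_1,\ldots,\xi_{i-1})$ be vectors of norm at most $\sigma$. Add a coordinate $t\in[-1/n,1/n]$, started at $0$, and put $f=f_0+t^2/2$. There is a $C^1$ function $\psi$ with $\|\nabla\psi\|\le\sigma+1/n$ such that the i.i.d.\ functions $\tilde f_i=f-\xi_i\psi$ produce
\begin{equation*}
g_i=\nabla f(x_i)-\xi_i(N_i,\zeta_i),\qquad 0<\zeta_i<1/n\qquad(i\le n).
\end{equation*}
\end{lemma}

\begin{proof}
With gradients of this form, \eqref{z} gives $t_{i+1}=(1-\alpha_i)t_i+\alpha_i\zeta_i\xi_i$, which stays inside the interval. Go through the finitely many sign histories in order of length. At each one, $\alpha_i>0$ and $t_i$ are already determined. By avoiding finitely many values of $\zeta_i$, we can give its two extensions values of $t$ that have not occurred before. Distinct histories then have distinct query points.

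At each query point $q$, with prescribed vector $N=(N_i,\zeta_i)$, place the function
\begin{equation*}
\langle N,x-q\rangle\,(1-\|x-q\|^2/h^2)_+^2 ,
\end{equation*}
where $h$ is so small that the supports are disjoint. Let $\psi$ be the sum of these functions. Then $\nabla\psi(q)=N$. Where $u=\|x-q\|^2/h^2\le1$, the gradient is the image of $N$ under a symmetric matrix with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$. Both lie in $[-1,1]$.
\end{proof}

The extra coordinate changes gradient norms by at most $2/n$, and we leave it implicit below.

Fix $\gamma\in(0,1)$ and define
\begin{equation*}
J=\Big\lfloor\frac{\ln n}L\Big\rfloor,\qquad m_j=\lceil L\rceil^j\lceil n^{0.55}\rceil,\qquad \mu_j=\sqrt{\frac{2(1-\gamma)L}{m_j}} .
\end{equation*}
Note that $m_J=n^{0.55+o(1)}$. For $1\le j\le J$, \emph{trial} $j$ consists of the steps $m_{j-1}<i\le m_j$. We call it \emph{exceptional} if
\begin{equation*}
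\Big|\sum_{i=m_{j-1}+1}^k(\xi_i-\mu_j)\Big|\le L^{1/4}\sqrt{m_j}\qquad\text{for every step $k$ of the trial}.
\end{equation*}
In the next lemma and theorem, asymptotic notation refers to $n\to\infty$ and depends only on the fixed constants.

\begin{lemma}\label{lem:trial}
(An exceptional trial exists) Put $T^j_k=\sum_{i=m_{j-1}+1}^kw_i\xi_i$. With probability $1-o(1)$, some trial is exceptional, and all weights satisfying \eqref{reg1} obey
\begin{subequations}
\begin{align}
|T^j_{m_j}|&\le n^{-0.27}W_{m_j}&&\text{in every trial},\label{T1}\\
T^j_k&=\mu_jW_k+O(L^{-1/5}\mu_jm_jw_k)&&\text{at every step $k$ of an exceptional trial},\label{T2}\\
T^j_k&=(1+o(1))\mu_jW_k&&\text{at every step $k\ge\gamma m_j$ of an exceptional trial}.\label{T3}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
If the signs of trial $j$ had mean $\mu_j$, Kolmogorov's inequality would make it exceptional with probability at least $1-L^{-1/2}$. The density of this law with respect to the uniform one is $\prod_i(1+\mu_j\xi_i)$. Since $\ln(1+u)\le u-u^2/2+u^3/3$, on the exceptional event the density is at most
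\begin{equation*}
\exp\Big(\tfrac12m_j\mu_j^2+\mu_jL^{1/4}\sqrt{m_j}+\tfrac13m_j\mu_j^3\Big)=\exp\big((1-\gamma)L+O(L^{3/4})\big).
\end{equation*}
Each trial is thus exceptional with probability at least $e^{-(1-\gamma+o(1))L}$. There are $J=e^{(1-o(1))L}$ independent trials, so one of them is exceptional with probability $1-o(1)$. By Kolmogorov's inequality again, outside an event of probability $J/\ln^2n=o(1)$, all partial sums of signs in every trial $j$ are at most $\sqrt{m_j}\ln n$ in absolute value.

Let $i<k$ be steps of one trial. By \eqref{reg1},
\begin{equation*}
w_{i+1}-w_i\le\alpha_{i+1}(W_{i+1}-W_i)=\alpha_{i+1}w_{i+1}\le C^2w_k/i .
\end{equation*}
The first weight of the trial is at most $Cw_k$. So the weights of the trial up to step $k$ have total variation $O(w_k\ln L)$. Summation by parts then bounds a weighted sum by $O(w_k\ln L)$ times the largest absolute unweighted partial sum.

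Applied to the $\xi_i$, together with $w_{m_j}\le CW_{m_j}/m_j$, this gives \eqref{T1}. Applied to the $\xi_i-\mu_j$, together with $W_{m_{j-1}}\le Cw_km_j/L$, it gives \eqref{T2}. Finally, $m_jw_k\le CW_k/\gamma$ for $k\ge\gamma m_j$, which gives \eqref{T3}.
\end{proof}

Our main result follows. Its first part covers every way of averaging the iterates. Its second part shows that the loss also occurs when no projection ever takes place.

\begin{theorem}\label{thm:lower}
Fix $\kappa,\rho,C$ and $0<c<\kappa^2/(2\rho)$. There is $c'>0$ such that the following holds for all large $n$ and every rule that is regular up to time $n$.
\begin{enumerate}
\item There is an instance whose domain is a box on which, with probability $1-o(1)$, all of $x_1,\ldots,x_n$ lie in one face where $S\ge cL/n$.
\item There is an instance on which always $x_{i+1}=x_i-\alpha_ig_i$ for $i<n$, and $S(y_n)\ge c'L/n$ with probability $1-o(1)$.
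\end{enumerate}
Both instances have dimension at most $\ln n$.
\end{theorem}

\begin{proof}
Each trial $j$ gets its own coordinate $x^{(j)}$, with unit vector $e_j$. For a noise level $\sigma$ chosen below, put $r_j=\frac12(1-\gamma)\sigma\mu_j$. We apply Lemma \ref{lem:iid} with $N_i=\sigma e_j$ during trial $j$, provided that no earlier trial was exceptional. Unless stated otherwise, $N_i=0$ at all other steps.

We work on the event of Lemma \ref{lem:trial}. Let $j$ be the first exceptional trial, and write $m=m_j$ and $r=r_j$. In both constructions, the $j$-th partial derivative of $f-\frac12\|\cdot\|^2$ has absolute value at most $r$. By \eqref{z} and \eqref{T3},
\begin{equation}\label{push}
W_kz_k^{(j)}\ge\sigma T_k^j-rW_k\ \text{ throughout the trial},\qquad z_k^{(j)}\ge r\ \text{ for }\gamma m\le k\le m .
\end{equation}

\emph{Part 1.} Choose $\sigma<\kappa$ and $\gamma$ with $(1-\gamma)^5\sigma^2/(2\rho)>c$. Add coordinates $x^{(0)}$ and $v$, and set $r_0=n^{-1/3}$ and $\delta=n^{-1/2}$. On the box $|x^{(l)}|\le r_l$ $(0\le l\le J)$, $0\le v\le\delta$, take
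\begin{equation*}
f(x)=\frac12\|x\|^2+\frac{cL}n\cdot\frac v\delta+\sum_{l=0}^Jr_l\Big(|x^{(l)}|-(1-\gamma)r_l\frac v\delta\Big)_+ ,
\end{equation*}
where the norm includes all coordinates. The minimizer is $0$, and $S\ge cL/n$ on the face $v=\delta$. Start with $v=\delta$, $x^{(0)}=r_0$ and all other coordinates zero, and set $N_1=\sigma e_0$.

The subgradients of $f$ have norm $O(n^{-0.05}\ln n)$, the main contribution being $\sum_lr_l^2/\delta$. So for large $n$ we have $\|\nabla\tilde f_i\|\le\kappa$, and \eqref{reg} applies. By Lemma \ref{lem:gap},
\begin{equation}\label{quiet}
s_i\le n^{-0.08}\quad\text{if $N_i=0$, or if the coordinate carrying $N_i$ does not move}.
\end{equation}

Whenever $|x^{(l)}|=r_l$, the $l$-th positive part is active, whatever the value of $v$. Put
\begin{equation*}
B_i=(1-\gamma)\sum_{k\le i}w_k\sum_{l=0}^Jr_l^2\,\mathbf 1\{|x_k^{(l)}|=r_l\}.
\end{equation*}
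By \eqref{z}, the $v$-coordinate of $z_i$ is at least $(B_i/W_i-cL/n)/\delta$. As $\delta^2=1/n$, it suffices to prove
\begin{equation}\label{goal}
B_i/W_i\ge(cL+1)/n\qquad\text{for all }i\le n .
\end{equation}

First let $i\le m_J$. The noise of the first step gives $W_k|z_k^{(0)}|\ge\sigma-r_0W_k$. So $|x_{k+1}^{(0)}|=r_0$ whenever $W_k\le\sigma/(2r_0)$, and
\begin{equation*}
B_i\ge(1-\gamma)r_0^2\min\{W_i,\sigma/(2r_0)\}.
\end{equation*}
Use \eqref{reg2}, with \eqref{quiet} for steps $2,\ldots,m_0$ and $s_k\le1$ afterwards. This gives $\hat w_{m_J}=O((m_J/m_0)^C)=n^{o(1)}$, so $W_i\le n^{0.55+o(1)}$. Hence $B_i/W_i\ge n^{-0.9}$ for large $n$, which proves \eqref{goal} in this range.

Now put $k_0=\lceil\gamma m\rceil+1$. By \eqref{push}, $x_k^{(j)}=r$ for $k_0\le k\le m+1$. Thus \eqref{quiet} holds at every step from $k_0$ on. For each $k_0\le k\le m$, \eqref{reg} gives
\begin{equation*}
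W_n\le Cmw_k+(\rho+o(1))nw_k=(\rho+o(1))nw_k .
\end{equation*}
Summing over these $k$, we obtain for all $m\le i\le n$
\begin{equation*}
\frac{B_i}{W_i}\ge\frac{B_m}{W_n}\ge\frac{(1-\gamma)^2-o(1)}{\rho}\cdot\frac{r^2m}{n}
=\frac{(1-\gamma)^5\sigma^2-o(1)}{2\rho}\cdot\frac Ln .
\end{equation*}
This proves \eqref{goal} in the remaining range.

\emph{Part 2.} Take $\sigma=\kappa/3$, $\gamma=\frac12$, $x_1=0$ and
\begin{equation*}
f(x)=\frac12\|x\|^2+\sum_{l=1}^Jr_l\big(x^{(l)}\big)_+
\end{equation*}
on the ball of radius $\kappa/2$, choosing derivative zero at the kinks. Then $\|\nabla\tilde f_i\|\le\kappa$ for large $n$. Every $x_k-g_k$ has norm at most $\kappa/3+o(1)$, so by \eqref{z} no projection occurs.

By \eqref{z} and \eqref{T1}, all coordinates of $x_i$ are $O(n^{-0.27})$ for $i>m$. Hence $s_i\le n^{-1/2}$ for these $i$, and \eqref{reg} gives $\hat w_n=O(w_m)$ and $W_n=O(nw_m)$.

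We estimate $W_ny_n^{(j)}=\sum_{k<n}w_{k+1}z_k^{(j)}$. The terms with $k\le m_{j-1}$ vanish, and the others fall into three ranges.
\begin{itemize}
\item For $m_{j-1}<k<m/2$, \eqref{push} and \eqref{T2} give $z_k^{(j)}\ge-O(L^{-1/5}rm/k)$. These terms contribute at least $-O(L^{-1/5}\ln L)\,rmw_m$.
\item For $m/2\le k\le m$, we have $z_k^{(j)}\ge r$, and $w_{k+1}=\Omega(w_m)$ by \eqref{reg} with $s_i\le1$. These terms contribute $\Omega(rmw_m)$.
\item For $k>m$, the quantity $W_kz_k^{(j)}$ starts positive and decreases only while it is positive, by $rw_k$ at step $k$. So it is at least $-Crw_k$, and $z_k^{(j)}\ge-C^2r/k$. These terms contribute at least $-O(rw_m\ln n)$.
\end{itemize}
The middle range dominates. Therefore $S(y_n)\ge ry_n^{(j)}=\Omega(r^2m/n)=\Omega(L/n)$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\alpha_i=\varphi(U_{i-1})$, where $\varphi:(0,\frac12]\to(0,1)$ is nondecreasing and $au\le\varphi(u)\le bu$ for constants $a,b>0$. Then
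\begin{equation*}
\liminf_{n\to\infty}\frac{n\,\mathcal E_n}{\ln\ln n}\ge\frac a{2b}\min\Big\{1,\frac2b\Big\}.
\end{equation*}
In particular, the gap rule satisfies, in the original units,
\begin{equation}\label{main}
\Big(\frac12-o(1)\Big)\frac{G^2\ln\ln n}{\lambda n}\le\mathcal E_n\le(1+o(1))\frac{G^2\ln\ln n}{\lambda n}.
\end{equation}
\end{corollary}

\begin{proof}
Take any $\kappa\le1$ with $b\kappa^2<2$. If $\|g_i\|\le\kappa$, then \eqref{gap} gives
\begin{equation*}
U_i\le U_{i-1}-a(1-b\kappa^2/2)U_{i-1}^2 .
\end{equation*}
So $U_i$ and $\alpha_i$ are nonincreasing and $O(1/i)$. Also $\alpha_i\le\varphi(\frac12)<1$ for $i\ge2$. By \eqref{Qw},
\begin{equation*}
1\le\frac{Q_i}{Q_{i-1}}\le1+O(s_i/i),\qquad a\le\frac{(1-\alpha_i)w_i}{Q_{i-1}}\le b .
\end{equation*}
Hence the rule is regular with $\rho=b/a$ and a constant $C$ that does not depend on $n$. Apply Theorem \ref{thm:lower}, noting that a face containing the iterates also contains $y_n$. The upper bound in \eqref{main} is Theorem \ref{thm:upper}.
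\end{proof}

\begin{corollary}\label{cor:none}
For every nondecreasing $\varphi:(0,\frac12]\to(0,1)$, the rule $\alpha_i=\varphi(U_{i-1})$ has $\sup_nn\,\mathcal E_n=\infty$.
\end{corollary}

\begin{proof}
Suppose that $\mathcal E_n\le D/n$ for all $n$. We show that $au\le\varphi(u)\le18u$ for some $a>0$, which contradicts Corollary \ref{cor:rate}.

Assume that $\varphi(u_0)\ge18u_0$ for some $u_0$. Take $f=\frac12\|x\|^2$ on the ball of radius $\frac12$ in $\mathbb R^n$, with $x_1=0$ and $N_i=e_i/3$ in Lemma \ref{lem:iid}. No projection occurs and $x_i\perp e_i$, so $s_i\ge\frac19$. Induction in \eqref{gap} gives $U_i\ge u_0$ and $\alpha_i\ge18u_0$ for all $i\le n$. The $e_{n-1}$-coordinate of $y_n$ is $\pm\alpha_n\alpha_{n-1}/3$, so $\mathcal E_n$ does not tend to zero. This proves the upper bound on $\varphi$.

For the lower bound, take $f=\frac12(x+x^2)$ on $[0,\frac12]$, with an exact oracle and $x_1=\frac12$. Then $x_i=0$ and $s_i=0$ for $i\ge2$. Consequently $U_{i+1}=U_i(1-\varphi(U_i))$ and $U_i=y_i\le2S(y_i)\le2D/i$. Given $u$, let $k$ be the first index with $U_k\le u$. Then $U_k\ge qu$, where $q=1-\varphi(\frac12)$. For $N=\lceil4D/(qu)\rceil$,
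\begin{equation*}
qu\big(1-N\varphi(u)\big)\le U_{k+N}\le qu/2 .
\end{equation*}
So $\varphi(u)\ge1/(2N)$, which is at least a constant multiple of $u$.
\end{proof}

For weights fixed in advance, the $O(1/n)$ rate is well established \cite{cheng,hazan,rakhlin,lacoste}. Grimmer and Li \cite{grimmer} give a primal-dual theory of the averaged lower model for prescribed weights, and Zhu, Zhang and Xia \cite{zhu} find the sharp constant over the convex hull of projected subgradient iterates with prescribed steps. With an exact oracle, weights computed from the observed model are standard \cite{teo,drusvyatskiy}. Corollaries \ref{cor:rate} and \ref{cor:none} treat the combination that these results leave out, in which the oracle is noisy and the weights come from the observed gap.

\section{High Probability Bound}

In Theorem \ref{thm:lower}, the observed gap understates the error by a factor of order $\ln\ln n$ with probability tending to one. A correction of that order makes it a valid certificate at all times, and hence at any stopping time.

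\begin{corollary}\label{cor:cert}
Under any rule, with probability at least $1-\eta$, for all $n$,
\begin{equation*}
S(y_n)\le2U_n+9\,\frac{\hat w_n}{W_n}\ln\frac{16\ln(e\hat w_n)}\eta .
\end{equation*}
Under the gap rule, the right side is at most $U_n\big(2+18\ln(16\ln(en)/\eta)\big)$.
\end{corollary}

\begin{proof}
Take $\gamma=\frac12$ in Lemma \ref{lem:bias} and use $Z_n\ge\frac12\sum_iw_iS(x_i)\ge\frac12W_nS(y_n)$. For the gap rule, $\hat w_n\le\min\{2Q_n,n\}$ by \eqref{facts}.
\end{proof}

At a fixed horizon, the iterated logarithm disappears once the weights are forced to grow at some polynomial rate, however they otherwise depend on the data.

\begin{theorem}\label{thm:corridor}
Let $0<\epsilon\le1$, and suppose that a rule always satisfies $\frac{1+\epsilon}{i+2}\le\alpha_i\le\frac2{i+2}$ for $i\ge2$. For each $n$, with probability at least $1-\eta$,
\begin{equation*}
S(y_n)\le2U_n+\frac{38}{n+2}\ln\frac{18}{\epsilon\eta}.
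\end{equation*}
\end{theorem}

\begin{proof}
Using $1-(1+\epsilon)u\le(1-u)^{1+\epsilon}$ and telescoping the products, we have for $i\le l$
\begin{equation}\label{corr}
\frac{w_i}{W_l}=\alpha_i\prod_{k=i+1}^l(1-\alpha_k)\le\frac3{l+2}\Big(\frac{i+2}{l+2}\Big)^\epsilon,\qquad
\frac{w_l}{w_i}\le2\,\frac{l+1}{i+1}\le3\,\frac{l+2}{i+2}.
\end{equation}
For $j\ge1$, let $I_j$ be the set of steps $i$ with $e^{-j/\epsilon}<\frac{i+2}{n+2}\le e^{-(j-1)/\epsilon}$. Consider a nonempty $I_j$, with first step $k$ and largest weight $M_j$. By \eqref{corr},
\begin{equation*}
w_k\le M_j\le3e^{1/\epsilon}w_k,\qquad M_j/W_n\le3e^{1-j}/(n+2).
\end{equation*}
The weight $w_k$ is $\mathcal F_{k-1}$-measurable. Apply \eqref{ville} with $\beta=2^hw_k$ for every integer $1\le h\le6/\epsilon$, and with $\ell_j=\ln(6\cdot2^j/(\epsilon\eta))$. The total failure probability over all $j$ and $h$ is at most $\eta$. One of these values of $\beta$ lies in $[2M_j,4M_j]$, so
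\begin{equation*}
\sum_{i\in I_j}w_i\nu_i\le4M_j\ell_j+\frac12\sum_{i\in I_j}w_iS(x_i).
\end{equation*}
Sum over $j$ and substitute into \eqref{basic} with $m=0$:
\begin{equation*}
S(y_n)\le2U_n+\frac{24}{n+2}\sum_{j\ge1}e^{1-j}\ell_j
=2U_n+\frac{24q}{n+2}\ln\frac{6\cdot2^q}{\epsilon\eta},\qquad q=\frac e{e-1}.
\end{equation*}
Finally, $24q<38$ and $2^q<3$.
\end{proof}

\begin{corollary}\label{cor:floor}
For $0<\epsilon\le1$, consider the rule $\alpha_i=\max\{U_{i-1},\frac{1+\epsilon}{i+2}\}$. For each $n$, with probability at least $1-\eta$,
\begin{equation*}
S(y_n)\le\frac{40}{n+2}\ln\frac{18}{\epsilon\eta}.
\end{equation*}
Moreover, $\sup_nn\,\mathcal E_n=\Theta(\ln(1/\epsilon))$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
Since $U_{i-1}\le\alpha_i$, \eqref{gap} gives $U_i\le\alpha_i(1-\alpha_i)+\frac12\alpha_i^2s_i\le\alpha_i-\frac12\alpha_i^2$. By induction, $U_i\le2/(i+3)$, and the $\alpha_i$ are nonincreasing and satisfy the hypothesis of Theorem \ref{thm:corridor}. This proves the tail bound, and integrating it gives the upper bound on $\mathcal E_n$.

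For the lower bound take $n=\lfloor e^{1/\epsilon}\rfloor$. We have $w_2=1$, and \eqref{reg1} holds with $C=3$ by \eqref{corr}. For $2\le k\le l\le n$,
\begin{equation*}
\frac{w_l}{w_k}=\frac{1-\alpha_k}{1-\alpha_l}\prod_{i=k}^{l-1}\frac{\alpha_{i+1}}{\alpha_i(1-\alpha_i)},
\end{equation*}
and the leading ratio is at most one. If $\alpha_{i+1}=U_i$, the $i$-th factor is at most $1+s_i/i$. Otherwise, since $u(1-u)$ increases on $[0,\frac12]$, it is at most
\begin{equation*}
\frac{(i+2)^2}{(i+3)(i+1-\epsilon)}\le(1+i^{-2})(1+\epsilon/i).
\end{equation*}
As $\epsilon\ln n\le1$, \eqref{reg2} holds with $\rho=e^2$. None of these constants depends on $\epsilon$, so Theorem \ref{thm:lower} gives $n\,\mathcal E_n=\Omega(\ln\ln n)=\Omega(\ln(1/\epsilon))$.
\end{proof}

Harvey, Liaw and Randhawa \cite{harvey} proved an $O(\ln(1/\eta)/n)$ bound for a deterministic weighted average of stochastic gradient iterates. Theorem \ref{thm:corridor} controls the deviation at the same order when both the steps and the averaging weights depend on the data.

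\section{Discussion}

The deterministic algorithm of \cite{cheng} and its guarantee are unaffected by our results. What they show is that the passage from the observed gap to a deterministic bound changes the rate. The gap rule loses a factor of exact order $\ln\ln n$, and neither a different average of the iterates nor a different nondecreasing function of the gap recovers $O(1/n)$. A floor on the step size does recover it.

Iterated logarithms have appeared in this problem before, in a different role. They occur in the high probability bounds of \cite{hazan,rakhlin}, and for a fixed horizon they can be avoided \cite{harvey}. They also occur in bounds that hold at all times simultaneously \cite{pham}. In \eqref{main} the horizon is fixed, the error is measured in expectation, and the factor is still necessary. The underlying effect is optional stopping \cite{robbins}, which is also known to inflate the risk of adaptively stopped sample means \cite{shin}. Here the user never stops early. The feedback allows the oracle to do so, by freezing the weights at a moment of its choice.

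Two questions remain. We have not determined the constant in \eqref{main} beyond a factor of two. Also, our hard instances depend on $n$ and use nonconvex sample functions whose noise varies with the query point. The model of \cite{cheng} permits this, but we do not know whether the loss persists when every $\tilde f_i$ is convex.

\end{document}
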